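\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\x}{{\bf x}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\Opt}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Mediator in Wonderland:\\[0.1cm] Sharper Bicriteria Guarantees for Liquid Democracy, and When They Can Be Computed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing Bicriteria Guarantees for Liquid Democracy}
\institute{}
\maketitle

\begin{abstract}
Noel, Suzuki and Vetta proved that the liquid democracy game has an $\epsilon$-Nash equilibrium with welfare at least $\epsilon\cdot\Opt$, and asked whether one can be found in polynomial time. We show that this is NP-hard for every fixed rational $\epsilon\in(0,1]$, but that a mediator removes the obstacle when $\epsilon\le 3/7$. In that range an $\epsilon$-correlated equilibrium with welfare $(\epsilon-\eta)\cdot\Opt$ can be found in randomized time polynomial in the input and $1/\eta$, and the ratio $\epsilon$ remains best possible. Without a mediator, we compute an $\epsilon$-Nash equilibrium with welfare $\frac{\epsilon}{2}\cdot\Opt$ for every fixed $\epsilon>1-1/e$. We also sharpen the existence theorem. If each agent values her own vote at least $\rho$ times as much as that of her favourite, the price of stability of $\epsilon$-Nash equilibria is exactly $\max\{\rho,\epsilon/(1-\rho)\}$, capped at $1$.
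\end{abstract}

\section{Introduction}

In liquid democracy an agent may cast her own ballot or hand it to someone else, who may hand it on in turn. Because a ballot can travel, an agent has limited control over who finally casts it. A popular representative may prefer to delegate, and her supporters may then be badly served.

Noel, Suzuki and Vetta~\cite{NSV21} measured the resulting conflict between stability and welfare. Exact equilibria can have an arbitrarily small fraction of the optimal welfare $\Opt$. However, if agents tolerate losing an $\epsilon$ fraction of their best-response utility, then some stable outcome has welfare at least $\epsilon\cdot\Opt$.

A platform that wants to recommend such an outcome has to find it first. The existence proof does not show how, since it takes an optimal solution to an NP-hard problem and then applies a fixed point theorem. This paper studies two questions. When can the guarantee be exceeded? And how much of it can be obtained in polynomial time?

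\subsection{Background}

Strategic delegation was modelled by Bloembergen et al.~\cite{BGL19} and by Escoffier et al.~\cite{EGP19}. We work with the cardinal game of Noel et al.~\cite{NSV21}, whose paper is the closest to ours. Besides the guarantee $\epsilon\cdot\Opt$ and a matching example, they gave a linear time algorithm that finds an $\epsilon$-Nash equilibrium with welfare $(1-\epsilon)\cdot\Opt$ for $\epsilon\ge 3/4$. They left open whether $\epsilon\cdot\Opt$ can be achieved in polynomial time for all $\epsilon>0$. Later work has treated equilibria in other models, such as fractional delegation~\cite{Ber25} and default delegation under random turnout~\cite{BCG26}. We know of no later improvement to the bounds in~\cite{NSV21}.

Welfare maximization in this game contains the spanning star forest problem, which is APX-hard~\cite{NSH08}. We borrow the idea of rounding a linear program through an exponential function from the work of Chen et al.~\cite{CEN13} on that problem. Our method of assigning delegations in small increments is modelled on the continuous greedy algorithm for submodular maximization~\cite{CCPV11}. We also use correlated equilibria~\cite{Aum74}, their computation by swap regret minimization~\cite{BM07}, and the {\sc Pure-Circuit} problem of Deligkas et al.~\cite{DFHM22}.

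\subsection{Contributions}

Agent $i$ has utility $u_{ij}\in[0,1]$ when agent $j$ casts her ballot; Section~\ref{sec:model} gives the full model. Call an instance {\em $\rho$-self-reliant} if $u_{ii}\ge\rho\cdot\max_j u_{ij}$ for every $i$. Every instance is $0$-self-reliant. For $\epsilon,\rho\in[0,1]$, put
$$
\theta(\epsilon,\rho)=\begin{cases}\max\left\{\rho,\ \frac{\epsilon}{1-\rho}\right\}&\text{if }\epsilon+\rho<1,\\ 1&\text{otherwise.}\end{cases}
$$
In Section~\ref{sec:pos} we determine the price of stability for every pair $(\epsilon,\rho)$.

\begin{theorem}\label{thm:pos}
Every $\rho$-self-reliant instance has an $\epsilon$-Nash equilibrium with welfare at least $\theta(\epsilon,\rho)\cdot\Opt$, and no larger factor is possible. For $\rho=0$, no factor larger than $\epsilon$ is possible even for $\epsilon$-correlated equilibria.
\end{theorem}

The Nash case with $\rho=0$ is the main theorem of~\cite{NSV21}. The new factor is strictly larger whenever $\rho>0$ and $\epsilon<1$. The existence proof is a short refinement of theirs, while the tight example is new.

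Our main result, proved in Section~\ref{sec:mediator}, is that for $\epsilon\le3/7$ a mediator can efficiently approach the optimal ratio $\epsilon$ on all instances.

\begin{theorem}\label{thm:mediator}
There is a randomized algorithm that, given an instance with $n$ agents and $0<\eta<\epsilon\le 3/7$, runs in time polynomial in the input size and $1/\eta$ and outputs an efficiently samplable distribution over pure profiles. With probability at least $1-2^{-n}$, this distribution is an $\epsilon$-correlated equilibrium with welfare at least $(\epsilon-\eta)\cdot\Opt$.
\end{theorem}

For large $\epsilon$, half of the ratio $\epsilon$ can be had with no mediator (Section~\ref{sec:nash}).

\begin{theorem}\label{thm:nash}
For each fixed $\epsilon\in(1-1/e,1]$, a deterministic polynomial time algorithm finds an $\epsilon$-Nash equilibrium with welfare at least $\frac13\Opt$. The guarantee is $\frac25\Opt$ if $\epsilon\ge\frac23$, and $\frac12\Opt$ if $\epsilon\ge\frac34$. In each case it is at least $\frac\epsilon2\cdot\Opt$.
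\end{theorem}

At the cost of a larger running time, this doubles the welfare guarantee of the algorithm in~\cite{NSV21} at $\epsilon=3/4$ and lowers its threshold from $0.75$ to about $0.632$. Finally, Section~\ref{sec:hard} answers the open problem of~\cite{NSV21} in the negative, assuming $\mathrm{P}\ne\mathrm{NP}$. It also explains why Theorem~\ref{thm:mediator} uses a mediator and why Theorem~\ref{thm:nash} excludes small $\epsilon$.

\begin{theorem}\label{thm:hard}
(a) Fix any rational $\epsilon\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always finds an $\epsilon$-Nash equilibrium with welfare at least $(\epsilon-\frac1n)\cdot\Opt$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) For $0<\epsilon\le 1/34$, it is PPAD-hard to find any $\epsilon$-Nash equilibrium.
\end{theorem}

\section{A Model of Liquid Democracy}\label{sec:model}

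\subsection{The Liquid Democracy Game}

The agents are $V=\{1,\dots,n\}$, with $n\ge2$. Each agent $i$ abstains or plays an action $k\in V$. Playing $k=i$ means voting, and playing $k\ne i$ means delegating to $k$. The chosen arcs $(i,k)$ form the {\em delegation graph}. If the path from $i$ reaches a voter $j$, then $j$ is the {\em guru} $g(i)$ of $i$, and $i$ receives $u_{ij}$. If the path reaches an abstainer or a cycle of length at least two, she receives $0$.

The welfare $\SW$ is the sum of the expected utilities, and $\Opt$ is its maximum over pure profiles. For $A\subseteq V$, write
$$M_i=\max_{j\in V}u_{ij}\qquad\text{and}\qquad m_i(A)=\max_{j\in A\setminus\{i\}}u_{ij},$$
where an empty maximum is $0$. Note that $M_i\le\Opt$. In computational statements, all numerical inputs and outputs are rational.

\subsection{Approximate Equilibria}

A distribution over pure profiles ${\bf s}$ is an {\em $\epsilon$-correlated equilibrium} if
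$$\E\,u_i({\bf s})\ \ge\ (1-\epsilon)\cdot\E\,u_i(\varphi(s_i),{\bf s}_{-i})$$
for each agent $i$ and each map $\varphi$ from actions to actions. One may imagine a mediator who draws ${\bf s}$ and privately recommends $s_i$ to $i$.

In a mixed profile $\x$, agent $i$ plays $k$ with probability $x_{ik}$, independently of the others. For such a product distribution, the condition says that each agent receives at least $1-\epsilon$ times her best-response utility. This is the definition of an {\em $\epsilon$-Nash equilibrium} used in~\cite{NSV21}. The {\em weight} of a path is the product of $x_a$ over its arcs $a$. The utility $u_i(\x)$ is the sum, over simple paths starting at $i$, of the weight of the path times $x_{jj}u_{ij}$, where $j$ is its last vertex.

\subsection{A Linear Relaxation}

Both of our algorithms start from an optimal solution $y$ to
$$\LP=\max\Big\{\sum_{i,j}u_{ij}y_{ij}\ :\ \sum_j y_{ij}\le1\ \ \forall i,\quad 0\le y_{ij}\le y_{jj}\ \ \forall i,j\Big\}.$$
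Taking $y_{ij}=\one[g(i)=j]$ shows that $\LP\ge\Opt$. We abbreviate $y_{jj}$ to $y_j$.

Agent $i$ ranks the others as $j_1,\dots,j_{n-1}$ by non-increasing $u_{ij}$, with ties broken in a fixed way. Suppressing $i$ from the notation, let $S_r=\sum_{t\le r}y_{ij_t}$ and $\Delta_r=u_{ij_r}-u_{ij_{r+1}}\ge0$, where $u_{ij_n}=0$. Then $S_r\le1-y_i$ and
\begin{equation}\label{eq:layers}
\sum_{j\ne i}u_{ij}y_{ij}=\sum_{r=1}^{n-1}\Delta_rS_r,\qquad
m_i(A)=\sum_{r=1}^{n-1}\Delta_r\,\one\big[A\cap\{j_1,\dots,j_r\}\ne\emptyset\big].
\end{equation}

\section{The Price of Stability with Self-Reliant Agents}\label{sec:pos}

The two lemmas of this section together prove Theorem~\ref{thm:pos}.

\subsection{A Stable Solution}

As in~\cite{NSV21}, we force the optimal gurus to vote with some probability. A self-reliant guru loses less by voting, so this probability may exceed $\epsilon$.

\begin{lemma}
Every $\rho$-self-reliant instance has an $\epsilon$-Nash equilibrium with welfare at least $\theta(\epsilon,\rho)\cdot\Opt$.
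\end{lemma}
\begin{proof}
Let $p=\epsilon/(1-\rho)$ if $\epsilon+\rho<1$, and $p=1$ otherwise. Thus $p(1-\rho)\le\epsilon$. Let $D^*$ be the set of voters in an optimal profile. Modify the game so that the action of each $j\in D^*$ is independently replaced by voting with probability $p$. Take a Nash equilibrium of this finite game, and let $\x$ be the induced profile of the original game. Let $b_i$ be the best-response utility of $i$ against $\x_{-i}$.

An agent $i\notin D^*$ receives $b_i$. An agent $j\in D^*$ has $u_{jj}\ge\rho M_j\ge\rho b_j$, so she receives $pu_{jj}+(1-p)b_j\ge(1-\epsilon)b_j$. Hence $\x$ is an $\epsilon$-Nash equilibrium.

Each $j\in D^*$ receives at least $u_{jj}$. An agent $i\notin D^*$ whose optimal guru is $j$ receives $b_i\ge\max\{u_{ii},pu_{ij}\}\ge\max\{\rho,p\}\,u_{ij}$. Now sum over the agents. \qed
\end{proof}

\subsection{A Tight Example}

\begin{lemma}
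For all $\epsilon,\rho\in[0,1]$ and $\gamma>0$, there is a $\rho$-self-reliant instance with $\Opt>0$ in which every $\epsilon$-Nash equilibrium has welfare at most $(\theta(\epsilon,\rho)+\gamma)\cdot\Opt$. If $\rho=0$, the same bound holds for every $\epsilon$-correlated equilibrium.
\end{lemma}
\begin{proof}
We may assume $\epsilon+\rho<1$. Place an agent at each node of a complete $B$-ary tree with depths $0,\dots,B$. Let $\delta$ be the reciprocal of the number of nodes, and let $H_j$ be the subtree rooted at $j$. Set $u_{jj}=\rho\delta$, and $u_{jk}=\delta$ for $k\in H_j\setminus\{j\}$. An internal node $j$ at depth $h$ has weight $w_j=B^{-h}$. It also has a {\em fan}, an additional agent who values $j$ at $w_j$ and herself at $\rho w_j$. All other utilities are zero. Then $\Opt\ge\sum_jw_j=B$.

Take any $\epsilon$-correlated equilibrium. For a node $j$, define
$$p_j=\Prob(j\text{ votes}),\qquad \tau_j=\Prob(g(j)\in H_j),\qquad \sigma_j=\max_{k\in H_j}\tau_k.$$
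The utility of $j$ is $\delta(\tau_j-(1-\rho)p_j)$.

Let $l$ be a child of $j$, and choose $k\in H_l$ with $\tau_k=\sigma_l$. If $g(k)\in H_k$ and the path from $k$ visits $j$, then $g(j)\in H_l$. Therefore, by always delegating to $k$, agent $j$ would earn at least $\delta(\sigma_l-\Prob(g(j)\in H_l))$. The $B$ sets $H_l$ are disjoint. So if $\bar\sigma_j$ is the average of $\sigma_l$ over the children of $j$, some deviation earns at least $\delta(\bar\sigma_j-1/B)$. The equilibrium condition now gives
$$(1-\rho)p_j\le\epsilon+d_j,\qquad\text{where }d_j=\sigma_j-\bar\sigma_j+1/B\ge0.$$
The sum $\sum_jw_j(\sigma_j-\bar\sigma_j)$ telescopes over the depths to at most $1$. Hence $\sum_jw_jd_j\le2$.

The fan of $j$ receives at most $w_j\max\{\rho,p_j\}$ if play is independent. When $\rho=0$, this holds under any distribution. The tree agents receive at most $1$ in total. In both cases, therefore, $\SW\le\theta(\epsilon,\rho)B+2/(1-\rho)+1$. Taking $B$ large completes the proof. \qed
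\end{proof}

\section{Bicriteria Guarantees with a Mediator}\label{sec:mediator}

We now prove Theorem~\ref{thm:mediator}. The mediator {\em drafts} a random set of agents to vote, and directs other agents to draftees they like. The difficulty is that a recommendation carries information. An agent who is told to vote, or to follow a draftee, might infer that some deviation has become very profitable. We will arrange matters so that drafting $j$ changes another agent's action only by redirecting her to $j$. This limits the value of such information.

Throughout the section, let
$$\gamma=\eta/4,\qquad\epsilon_0=\epsilon-\gamma,\qquad\delta=\gamma^2/(8n).$$

\subsection{The Draft}

Define $\chi(a)=\min\{\epsilon_0,\,1-e^{-a}\}$ for $a\ge0$.

\begin{lemma}\label{lem:chi}
Let $a,b\ge0$. Then (i) $1-\chi(a+b)\ge(1-\chi(a))(1-\chi(b))$, and (ii) if $a+b\le1$, then $(1-\chi(a))\,\chi(b)\ge\epsilon_0b$.
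\end{lemma}
\begin{proof}
The ratio $(1-\chi(a+b))/(1-\chi(a))$ is at least $e^{-b}$ and at least $1-\epsilon_0$, which gives (i). For (ii), let $b^*=-\ln(1-\epsilon_0)$. If $b\ge b^*$, then $\chi(b)=\epsilon_0$ and $1-\chi(a)\ge e^{-a}\ge1-a\ge b$. If $b<b^*$, concavity gives $\chi(b)\ge\epsilon_0b/b^*$. Since $\epsilon_0\le3/7$, we also have $1-\chi(a)\ge\frac47>\ln\frac74\ge b^*$. \qed
\end{proof}

The draft $R$ contains each agent $j$ with probability $f_j=\max\{\gamma,\chi(y_j)\}$. For each agent $i$, using her ranking, define
$$z_{ij_r}=1-\frac{1-\chi(S_r)}{1-\chi(S_{r-1})}.$$
By Lemma~\ref{lem:chi}(i), $0\le z_{ij}\le\chi(y_{ij})\le f_j$. The {\em filter} $F_i$ contains each $j\ne i$ with probability $z_{ij}/f_j$. All of these random choices are independent.

The {\em offer} to $i$ is $A_i=R\cap F_i$. It contains each $j\neq i$ independently with probability $z_{ij}$. Put $P_i=\Prob(A_i\ne\emptyset)$ and $G_i=\E\,m_i(A_i)$.

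\begin{lemma}\label{lem:draft}
After a suitable rounding of the probabilities to rationals, we have $\gamma\le f_i\le\epsilon_0$ and $P_i\le\epsilon_0$ for all $i$, and
$$\sum_{i}\big(f_iu_{ii}+(1-f_i)G_i\big)\ \ge\ (\epsilon-3\gamma)\cdot\Opt.$$
\end{lemma}
\begin{proof}
Consider first the unrounded values. The bounds on $f_i$ are immediate. By telescoping, $A_i$ meets $\{j_1,\dots,j_r\}$ with probability $\chi(S_r)$. Thus $P_i\le\epsilon_0$ and, by~\eqref{eq:layers}, $G_i=\sum_r\Delta_r\chi(S_r)$. Moreover $1-f_i\ge(1-\gamma)(1-\chi(y_i))$. Lemma~\ref{lem:chi}(ii) then gives
$$f_i\ge\epsilon_0y_i\qquad\text{and}\qquad(1-f_i)G_i\ge(1-\gamma)\epsilon_0\sum_r\Delta_rS_r.$$
So the sum in the lemma is at least $(1-\gamma)\epsilon_0\LP\ge(\epsilon-2\gamma)\Opt$.

Now replace each $f_j$, and then each $z_{ij}$, by a rational lower approximation with error at most $\gamma/(2n^2)$, keeping $f_j\ge\gamma$ and $0\le z_{ij}\le f_j$. This does not increase $P_i$. The $i$th term of the sum depends on $n$ of these numbers and is $M_i$-Lipschitz in each. Hence the sum falls by at most $\gamma\Opt$. \qed
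\end{proof}

\subsection{Plans}

A {\em plan} for agent $i$ is a pair $(c_i,a_i)\in(V\cup\{*\})\times V$. Given the plan, the draft and the filter, her action is determined as follows.
\begin{enumerate}
\item If $i\in R$, she votes.
\item If $i\notin R$ and $c_i\ne*$, she plays $c_i$.
\item If $i\notin R$, $c_i=*$ and $A_i=\emptyset$, she plays $a_i$.
\item If $i\notin R$, $c_i=*$ and $A_i\ne\emptyset$, she delegates to her top-ranked member of $A_i$.
\end{enumerate}
Fix all plans and filters. Let $v_i(k,R)$ be the utility of $i$ when she plays $k\in V$ and the others follow these rules with draft $R$. It does not depend on her own plan or filter. The next lemma is the key property of the rules.

\begin{lemma}\label{lem:mono}
If $R'\subseteq R$, then $v_i(k,R)\le m_i(R\setminus R')+v_i(k,R')$. In particular, $v_i(k,R)\le v_i(k,R\setminus\{i\})$.
\end{lemma}
\begin{proof}
The claim is clear if $k=i$ or $v_i(k,R)=0$. Otherwise, under $R$, the path from $k$ avoids $i$ and ends at a voter $g$. If $g\in R\setminus R'$, then $u_{ig}\le m_i(R\setminus R')$ and we are done.

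So assume $g\in R'$ or $g\notin R$. In either case $g$ still votes under $R'$. Any other agent $l$ on the path delegates, so $l\notin R$. If $l$ acts by rule 2 or 3, she acts in the same way under $R'$. If she acts by rule 4, her delegate is a draftee other than $i$ and therefore votes. That delegate is then $g$, which lies in $R'$ and remains the top-ranked member of her offer. Thus the whole path survives, and $v_i(k,R')=v_i(k,R)$. \qed
\end{proof}

The plans are chosen by an auxiliary game. For a plan profile $\pi$ and $k\in V$, let
$$V_i(k,\pi)=\E\,v_i(k,R\setminus\{i\}),\qquad N_i(k,\pi)=\E\big[v_i(k,R\setminus\{i\})\,\big|\,A_i=\emptyset\big],$$
where the expectations are over the draft and the filters. Each agent $i$ is represented by two players.
\begin{itemize}
\item The {\em first player} picks $c_i$. Her payoff is $V_i(c_i,\pi)$ if $c_i\ne*$, and $G_i$ if $c_i=*$.
\item The {\em second player} picks $a_i$. Her payoff is $\one[c_i=*]\cdot N_i(a_i,\pi)$.
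\end{itemize}

We use the following standard consequence of the algorithm of Blum and Mansour~\cite{BM07}, whose swap regret over $T$ rounds with $m$ actions is $O(m\sqrt{T\log m})$. It is obtained by running that algorithm for each player on sampled payoff estimates and applying the Azuma--Hoeffding inequality.

\begin{theorem}[\cite{BM07}]\label{thm:BM}
Consider a game with $N$ players, at most $m$ actions each and payoffs in $[0,1]$. Suppose an oracle supplies independent, unbiased, $[0,1]$-valued estimates of any payoff at any pure profile. In time polynomial in $N$, $m$, $1/\delta$ and $\log(1/\zeta)$, one can compute a list of pure profiles with the following property, with probability at least $1-\zeta$. Under the uniform distribution on the list, no player gains more than $\delta$ by applying a map to her own action.
\end{theorem}

Our payoffs can be sampled efficiently, since conditioning on $A_i=\emptyset$ leaves a product distribution. Divide the payoffs of the two players of $i$ by $M_i$ when $M_i>0$, and apply Theorem~\ref{thm:BM} with $\zeta=2^{-n}$. We obtain a distribution $\mu$ over plan profiles in which neither player of $i$ can gain more than $\delta M_i$.

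The mediator draws $\pi$ from $\mu$, independently draws the draft and the filters, and recommends the actions given by rules 1--4.

\subsection{The Incentive and Welfare Guarantees}

Fix an agent $i$ and drop the subscript from $f_i$, $P_i$ and $M_i$. Define
\begin{gather*}
X=\E_\mu\big[\one[c_i\ne*]\,V_i(c_i,\pi)\big],\qquad \Gamma=\Prob_\mu(c_i=*)\,G_i,\\
Y=\E_\mu\big[\one[c_i=*]\,N_i(a_i,\pi)\big].
\end{gather*}
The first player earns $X+\Gamma$ and the second earns $Y$. The constant deviations of the first player show that
\begin{equation}\label{eq:first}
X+\Gamma+\delta M\ \ge\ \max\Big\{G_i,\ \max_{k\in V}\E_\mu V_i(k,\pi)\Big\}.
\end{equation}
Adding the contributions of the four rules, the utility of agent $i$ is
\begin{equation}\label{eq:U}
U_i=fu_{ii}+(1-f)\big(X+(1-P)Y+\Gamma\big).
\end{equation}

\begin{lemma}\label{lem:ce}
The recommendations form an $\epsilon$-correlated equilibrium.
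\end{lemma}
\begin{proof}
Abstaining pays nothing, so it suffices to consider deviations $\varphi:V\to V$. We split the expected utility $U_i^\varphi$ of the deviation according to the rule that produced the recommendation.

{\em Rule 1.} The agent plays $\varphi(i)$. The event $i\in R$ is independent of $R\setminus\{i\}$. By Lemma~\ref{lem:mono} and~\eqref{eq:first}, the contribution is at most
$$f\cdot\E_\mu V_i(\varphi(i),\pi)\le f(X+\Gamma+\delta M).$$

{\em Rule 2.} The first player could apply $\varphi$ while leaving $*$ fixed. So the contribution is at most $(1-f)(X+\delta M)$.

{\em Rule 3.} The second player could apply $\varphi$. So the contribution is at most $(1-f)(1-P)(Y+\delta M)$.

{\em Rule 4.} Fix $\pi$, and condition on $i\notin R$ and $A_i=A\ne\emptyset$. The action $k$ that the agent now plays depends only on $A$. The draft contains $A$, and it contains each $j\notin A\cup\{i\}$ independently with probability $(f_j-z_{ij})/(1-z_{ij})$. Conditioned instead on $A_i=\emptyset$, {\em every} $j\ne i$ is drafted independently with that probability. We may therefore couple $R$ with a set $R'$ having the latter law, so that $R=R'\cup A$. Neither conditioning affects the other agents' filters. By Lemma~\ref{lem:mono}, the conditional utility is at most $m_i(A)+N_i(k,\pi)$.

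The second player could always play $k$, so $\E_\mu[\one[c_i=*]N_i(k,\pi)]\le Y+\delta M$. Since $A_i$ is independent of $\pi$, averaging over $A$ bounds the contribution by $(1-f)(\Gamma+P(Y+\delta M))$.

Summing the four contributions gives
$$U_i^\varphi\le X+\Gamma+(1-f)Y+2\delta M.$$
As $f,P\le\epsilon_0$, equation~\eqref{eq:U} gives $U_i\ge(1-\epsilon_0)(X+\Gamma+(1-f)Y)$. Hence
$$(1-\epsilon)U_i^\varphi\ \le\ \frac{1-\epsilon}{1-\epsilon_0}\,U_i+2\delta M\ \le\ (1-\gamma)U_i+2\delta M.$$

It remains to absorb the additive error. Choose $k$ with $u_{ik}=M$. Either $k=i$, or $k$ is drafted with probability at least $\gamma$. In both cases $V_i(k,\pi)\ge\gamma M$. By~\eqref{eq:first} and~\eqref{eq:U}, we get $U_i\ge\frac12(\gamma-\delta)M\ge\gamma M/4$. Thus $2\delta M\le\gamma U_i$, and $(1-\epsilon)U_i^\varphi\le U_i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mediator}]
Lemma~\ref{lem:ce} gives the incentive guarantee. By~\eqref{eq:first} and~\eqref{eq:U}, we have $U_i\ge f_iu_{ii}+(1-f_i)G_i-\delta M_i$. Lemma~\ref{lem:draft} then yields
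$$\SW\ \ge\ (\epsilon-3\gamma-\delta n)\cdot\Opt\ \ge\ (\epsilon-\eta)\cdot\Opt.$$
The algorithm solves one linear program and applies Theorem~\ref{thm:BM} once, so its running time is as claimed. \qed
\end{proof}

\section{Bicriteria Guarantees without a Mediator}\label{sec:nash}

To prove Theorem~\ref{thm:nash}, we select a set $D$ of agents who vote with probability $p$, and then route all the remaining probability. Our welfare target is
$$\Phi_p(D)=p\sum_{i\notin D}m_i(D)+p\sum_{i\in D}\big(u_{ii}+(1-p)\,m_i(D)\big).$$

\subsection{Routing the Delegations}

\begin{lemma}\label{lem:route}
Fix a rational $p\in(1/e,1)$ and $\epsilon\le1$ with $1-\epsilon<p\ln(1/p)$. Given any $D\subseteq V$, an $\epsilon$-Nash equilibrium with welfare at least $\Phi_p(D)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
While some $i\notin D$ has $u_{ii}\ge p\,m_i(D)$, add her to $D$. No agent's term in $\Phi_p$ decreases. Afterwards $D\neq\emptyset$, and $u_{ii}<p\,m_i(D)$ for all $i\notin D$. If $|D|=1$, let its member vote and let everyone else delegate to her. This is a Nash equilibrium with welfare at least $\Phi_p(D)$. So assume $|D|\ge2$.

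Let $q=1-p$, and choose positive integer constants $T$ and $L$ such that
$$p\ln(1/p)-1/T-q^{L+1}\ge1-\epsilon.$$
Every member of $D$ votes with probability $p$. The arc probabilities within $D$ are built up in stages $\x^0={\bf 0},\x^1,\dots,\x^T$. For $i\in V$ and $j\in D\setminus\{i\}$, define
$$W_i^r(j)=\sum_Q\Big(\prod_{a\in Q}x^r_a\Big)\,p\,u_{i,\mathrm{end}(Q)},$$
where $Q$ ranges over the simple paths in $D\setminus\{i\}$ that start at $j$ and have at most $L$ arcs. Let $W_i^r=\max_jW_i^r(j)$. The paths with no arcs show that $W_i^r\ge p\,m_i(D)$.

To pass from $\x^r$ to $\x^{r+1}$, each $i\in D$ adds $q/T$ to her arc to a maximizer of $W_i^r(\cdot)$. At the end, each $i\notin D$ delegates with probability one to a maximizer of $W_i^T(\cdot)$. Call the resulting profile $\x$. It is computed in polynomial time because $T$ and $L$ are constants.

Let $\val_i(j)$ be the utility to $i$ of delegating to $j\in D\setminus\{i\}$ against $\x_{-i}$, and let $B_i=\max_j\val_i(j)$. Arc probabilities only grow, so $\val_i(j)\ge W^r_i(j)$ for every $r$. Agents outside $D$ merely forward ballots to $D$. Hence the best-response utility of $i$ is $\max\{u_{ii},B_i\}$. With $t_r=rq/T$, we claim that
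\begin{equation}\label{eq:growth}
W_i^r\ \ge\ \Big(\frac{p}{1-t_r}-q^{L+1}\Big)B_i\qquad\text{for }0\le r\le T.
\end{equation}

Split each arc probability into an {\em early} part $x_a^r$ and a {\em late} part $x^T_a-x_a^r$. At each vertex of $D$, the early parts total $t_r$ and the late parts total $q-t_r$. Expand $\val_i(j)$ as a sum over simple paths whose arcs are labelled early or late. The all-early paths with at most $L$ arcs contribute $W_i^r(j)$.

Every other path begins either with $L+1$ early arcs, or with $\ell\le L$ early arcs followed by a late arc. These prefixes have total weight at most
$$t_r^{L+1}+\sum_{\ell\ge0}t_r^\ell(q-t_r)\ \le\ q^{L+1}+1-\frac{p}{1-t_r}.$$
The continuations of a prefix ending at $k$ contribute at most $\val_i(k)\le B_i$ per unit of prefix weight. Choosing $j$ with $\val_i(j)=B_i$ proves~\eqref{eq:growth}.

An agent $i\in D$ receives at least $pu_{ii}+\frac qT\sum_{r<T}W_i^r$, which is at least her term in $\Phi_p(D)$. The function $p/(1-t)$ increases from $p$ to $1$ on $[0,q]$, so
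$$\frac qT\sum_{r<T}\frac p{1-t_r}\ \ge\ \int_0^q\frac{p\,dt}{1-t}-\frac1T\ =\ p\ln\frac1p-\frac1T.$$
By~\eqref{eq:growth}, she receives at least $pu_{ii}+(1-\epsilon)B_i$. This is at least $(1-\epsilon)\max\{u_{ii},B_i\}$, because $p>p\ln(1/p)>1-\epsilon$.

An agent $i\notin D$ receives at least $W_i^T\ge p\,m_i(D)$, which is her term in $\Phi_p(D)$ and exceeds $u_{ii}$. By~\eqref{eq:growth}, we also have $W_i^T\ge(1-q^{L+1})B_i\ge(1-\epsilon)B_i$. \qed
\end{proof}

\subsection{Selecting the Gurus}

For constants $\beta\in(0,1]$ and $\lambda>0$, let
$$h(s)=\beta e^{-\lambda s},\qquad\Psi(s)=p\,\big(1-p+p\,h(1-s)\big)\big(1-h(s)\big).$$
In our applications $p$ and $w$ below are rational, and $h$ can be evaluated to any number of bits in polynomial time. We assume this in the next lemma.

\begin{lemma}\label{lem:select}
If $\Psi(s)\ge ws$ for all $s\in[0,1]$, where $w>0$, then a set $D$ with $\Phi_p(D)\ge w\cdot\Opt$ can be computed in polynomial time.
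\end{lemma}
\begin{proof}
Put each $j$ in $D$ independently with probability $1-h(y_j)$. Fix $i$. The set $D$ misses $\{j_1,\dots,j_r\}$ with probability $\prod_{t\le r}h(y_{j_t})\le h(S_r)$. Also $h(y_i)\ge h(1-S_r)$, and $m_i(D)$ is independent of the event $i\in D$. By~\eqref{eq:layers}, the expected term of $i$ in $\Phi_p(D)$ is
$$p(1-h(y_i))u_{ii}+p\big(1-p+p\,h(y_i)\big)\E\,m_i(D)\ \ge\ \Psi(y_i)u_{ii}+\sum_r\Delta_r\Psi(S_r).$$
This is at least $w\sum_ju_{ij}y_{ij}$, so $\E\,\Phi_p(D)\ge w\cdot\Opt$.

The numbers $\Phi_p(D)$ and $w\cdot\Opt$ have a common denominator $K$ of polynomial bit length. Approximate the inclusion probabilities by rationals, losing less than $1/K$ in the expectation. By~\eqref{eq:layers}, conditional expectations can then be computed exactly. The method of conditional expectations finds $D$ with $\Phi_p(D)>w\cdot\Opt-1/K$, and hence with $\Phi_p(D)\ge w\cdot\Opt$. \qed
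\end{proof}

\begin{proof}[of Theorem~\ref{thm:nash}]
It remains to choose the constants. We have
\begin{align*}
\Psi'(s)&=p\lambda\big(p\,h(1-s)+(1-p)h(s)\big),\\
\Psi''(s)&=p\lambda^2\big(p\,h(1-s)-(1-p)h(s)\big).
\end{align*}
Suppose that some $s_0\in[0,1]$ satisfies
\begin{equation}\label{eq:test}
\Psi''(s_0)\ge0\qquad\text{and}\qquad\Psi(s_0)-ws_0\ge|\Psi'(s_0)-w|.
\end{equation}
Since $\Psi''$ is increasing, there is $s_1\in[0,s_0]$ such that $\Psi$ is concave on $[0,s_1]$ and convex on $[s_1,1]$. The tangent at $s_0$ gives $\Psi(s)\ge ws$ on $[s_1,1]$. Concavity and $\Psi(0)\ge0$ extend this to $[0,s_1]$.

Each row of the following table satisfies~\eqref{eq:test}. In the last row $a=0.1992$, so that $\beta=0.9993\ldots<1$, and the values of $\Psi$ and $\Psi'$ are exact.
$$
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{6pt}
\begin{array}{ccc|c|ccc}
p&\lambda&\beta&w&s_0&\Psi(s_0)&\Psi'(s_0)\\\hline
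1/e&3&1&1/3&0.88&0.3036\ldots&0.3330\ldots\\
1/2&2&1&2/5&0.7&0.2917\ldots&0.3977\ldots\\
1/2+a&1/(2a)&(a/p)\,e^{\lambda/2}&1/2&1/2&1/4&1/2
\end{array}
$$

For $\epsilon>1-1/e$, choose a rational $p\in(1/e,1/2]$ with $p\ln(1/p)>1-\epsilon$. The bound $\Psi(s)\ge s/3$ from the first row persists, because $\Psi(s)$ is non-decreasing in $p$ for $p\le1/2$. In the second row $p\ln(1/p)=0.346\ldots>1/3$, which covers $\epsilon\ge2/3$. In the third row $p\ln(1/p)=0.25018\ldots>1/4$, which covers $\epsilon\ge3/4$. Now apply Lemmas~\ref{lem:select} and~\ref{lem:route}. \qed
\end{proof}

\section{Computational Complexity}\label{sec:hard}

\subsection{The Optimal Guarantee for Nash Equilibria}

We reduce from {\sc Set Cover}, which is NP-hard to approximate within any constant factor~\cite{DS14}. The idea is that a set can serve its elements with probability at most $\epsilon$. Welfare $\epsilon\cdot\Opt$ then requires every element to be served, using few sets.

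\begin{proof}[of Theorem~\ref{thm:hard}(a)]
Take a set system with $N$ elements and $m$ sets whose smallest cover has size $k$. We may assume $k$ is known, by trying all values. Let
$$W=2(k+1),\quad r=\Big\lceil\frac{2WN+2}{\epsilon}\Big\rceil,\quad\delta=\frac1{rm+2},\quad Z=r(WN+m-k).$$
Make $r$ disjoint copies of the system, with an agent for each element and each set. Add two agents $s$ and $t$. The non-zero utilities are as follows; dividing them by $W$ puts them in $[0,1]$.
\begin{itemize}
\item An element values each set of her own copy that contains her at $W$.
\item A set values $s$ at $1$ and $t$ at $\delta$.
\item Both $s$ and $t$ value $t$ at $\delta$.
\end{itemize}
Add agents with all utilities zero until $n>\max\{Z,1/\epsilon\}$.

Let $s$ and a smallest cover in each copy vote. Let the other sets delegate to $s$, and the elements to the cover. This shows $\Opt\ge Z$. So an algorithm as in the theorem returns an $\epsilon$-Nash equilibrium $\x$ with $\SW(\x)>\epsilon Z-1$.

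Consider the Markov chain that moves from $v$ to $v'\ne v$ with probability $x_{vv'}$ and otherwise stops. For a set $j$, let $c_j$ be the probability that the chain started at $j$ never visits $\{s,t\}$. These numbers are computable in polynomial time by linear algebra. We claim that $x_{ss}\le\epsilon$ and $c_j\le\epsilon$.

This is trivial if $\epsilon=1$. Otherwise the equilibrium condition for $t$ gives $x_{tt}\ge1-\epsilon>0$. Agent $s$ receives at most $(1-x_{ss})x_{tt}\delta$ and could receive $x_{tt}\delta$, so $x_{ss}\le\epsilon$. A set $j$ has best-response utility $b_j\ge x_{tt}\delta>0$. Split each simple path that gives her positive utility at its first vertex in $\{s,t\}$. The prefixes have total weight at most $1-c_j$, and the continuations of each prefix are worth at most $b_j$. Hence $u_j(\x)\le(1-c_j)b_j$, and $c_j\le\epsilon$.

It follows that a set $j$ receives at most $\epsilon(1-c_j)+\delta$. Next take an element $e$ in copy $\ell$, and put
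$$L_\ell=\Prob(g(s)\text{ is in copy }\ell)+\Prob(g(t)\text{ is in copy }\ell),$$
so that $\sum_\ell L_\ell\le2$. Paths through $s$ or $t$ give $e$ at most $WL_\ell$. Split each of her other useful paths at the first set that she values. This shows that they give her at most $W\max_{j\ni e}c_j$. Therefore
$$\SW(\x)\le\sum_{\ell=1}^r\Big(W\sum_{e}\max_{j\ni e}c_j+\epsilon\sum_j(1-c_j)\Big)+2WN+1,$$
where the inner sums range over copy $\ell$.

If every bracket were at most $\epsilon(WN+m-k-1)$, we would have $\SW(\x)\le\epsilon Z-\epsilon r+2WN+1\le\epsilon Z-1$. So some copy satisfies
$$W\sum_e\Big(\epsilon-\max_{j\ni e}c_j\Big)+\epsilon\sum_jc_j<\epsilon(k+1).$$
All terms on the left are non-negative. Thus each element lies in a set with $c_j>\epsilon/2$, and $\sum_jc_j<k+1$. The sets with $c_j>\epsilon/2$ form a cover of size less than $2(k+1)/\epsilon\le4k/\epsilon$. This is a constant factor approximation for {\sc Set Cover}, which is deterministic if the assumed algorithm is. \qed
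\end{proof}

\subsection{Small Values of $\epsilon$}

An instance of {\sc Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution labels the nodes with $0$, $1$ or $\bot$, subject to the following rules.
\begin{itemize}
\item A {\sc nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A {\sc purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Theorem~2.1]{DFHM22}.

\begin{proof}[of Theorem~\ref{thm:hard}(b)]
It suffices to treat $\epsilon=1/34$. Each agent $w$ has a threshold $\kappa=u_{ww}>0$ and one or two {\em inputs}, whom she values at $1$. She values nobody else. Let $d$ be her best utility from delegating. It lies between the maximum and the sum of her inputs' voting probabilities. In an $\epsilon$-Nash equilibrium,
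$$x_{ww}\kappa+(1-x_{ww})d\ge(1-\epsilon)\max\{\kappa,d\}.$$
Label $w$ with $1$ if $x_{ww}\ge16/17$, with $0$ if $x_{ww}\le1/17$, and with $\bot$ otherwise. The inequality shows that $d\le\kappa/2$ forces the label $1$, and $d\ge2\kappa$ forces the label $0$.

Hence an agent with $\kappa=1/4$ implements {\sc nor} if she has two inputs, and negation if she has one. For a {\sc purify} gate with input $v$, add two agents with input $v$ and thresholds $2/17$ and $8/17$. The first is labelled $1$ if $x_{vv}\le1/17$ and $0$ if $x_{vv}\ge4/17$. The second is labelled $1$ if $x_{vv}\le4/17$ and $0$ if $x_{vv}\ge16/17$. Their negations satisfy the rules for the two outputs. \qed
\end{proof}

Two gaps remain. We do not know whether Theorem~\ref{thm:mediator} extends to $\epsilon=1/2$, although the APX-hardness of welfare maximization~\cite{NSH08} rules out $\epsilon$ close to $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also do not know for which $\epsilon$ between $1/34$ and $1-1/e$ an $\epsilon$-Nash equilibrium with a constant fraction of the optimal welfare can be found in polynomial time.

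\end{document}
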